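# A DECOMPOSITION ALGORITHM FOR NONCONVEX OPTIMIZATION PROBLEMS WITH GLOBAL VARIABLES AND ARBITRARY LOCAL SUBPROBLEM SOLVERS

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nonconvex problem with global variables is decomposed, a subproblem may have many local minimizers, and the master problem objective becomes set-valued. De Miguel identified this as an obstacle to global convergence. We ask what can be achieved when a subproblem solver may return *any* exact local minimizer at any call, and the master can only add a penalty on the global variables.

We propose Auction Penalty Decomposition (APD). Each system is offered a menu of targets, and the fee for a target rises whenever the solver chooses it. The final fees take the place of the missing optimal-value function. No objective values, derivatives, or warm starts are used by the master.

Suppose the problem is smooth, each system has a compact feasible set, the Mangasarian–Fromovitz constraint qualification holds, and there are no infeasible stationary points. Then every limit point of APD is a KKT point, whatever the solvers choose. Suppose also that the KKT points are nondegenerate and have distinct global variables. Then the iterates approach the set of strict local minimizers R-superlinearly, and accuracy $\epsilon$ takes $(\log\log(1/\epsilon))^{1+o(1)}$ solver calls as $\epsilon\to0$.

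The penalties of APD are nonconvex, and its cost is exponential in the number of global variables. Two test problems show that neither feature can be avoided in this model.

# Chapter 1. Introduction

A decomposition algorithm is meant to coordinate solvers that it does not control. If a subproblem is nonconvex, its solver may jump between trajectories of local minimizers from one call to the next. This was one reason why de Miguel doubted that global convergence could be proved for any decomposition algorithm for nonconvex problems [dM01, Sections 2.2 and 3.3].

We take this difficulty in its strongest form and let an adversary choose the local minimizers. The doubt is then justified for all convex penalties. With a nonconvex penalty, both global and fast local convergence can be proved under regularity assumptions on the problem alone.

## 1.1 Problem Statement

The Optimization Problem with Global Variables (OPGV) is

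$$\min_{x,y_i}\ \sum_{i=1}^N F_i(x,y_i)\qquad \text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1{:}N, \tag{1.1}$$

with global variables $x\in\mathbb R^n$ and local variables $y_i$. System $i$ keeps a copy $x_i$ of $x$. We write $w_i=(x_i,y_i)$, $Ew_i=x_i$, and $\Omega_i=\{w_i:c_i(w_i)\ge0\}$.

Throughout, $F_i$ and $c_i$ are continuous, each $\Omega_i$ is nonempty and compact, and a bound $\|x_i\|_\infty\le R$ on $\Omega_i$ is known. Unmarked norms are Euclidean.

**Definition 1.1** A *local solver* for system $i$ receives a lower semicontinuous penalty $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, finite somewhere on $E\Omega_i$. It returns a local minimizer, with finite objective, of

$$\min_{w_i\in\Omega_i}\ F_i(w_i)+\phi(x_i). \tag{1.2}$$

This point is called a *response*. Its choice is arbitrary and may depend on the whole history of the computation. A *black-box algorithm* has access to the problem only through local solvers. Each of its iterates consists of a point $z\in\mathbb R^n$ and one response per system.

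We use two assumptions. The terms in them are defined in Appendix A.

**Assumption A** The functions $F_i$ and $c_i$ are continuously differentiable. The MFCQ holds at every point of each $\Omega_i$ and at every feasible point of (1.1). Every KKT point of

$$\min_{z,\ w_i\in\Omega_i}\ \sum_{i=1}^N\|x_i-z\|^2 \tag{1.3}$$

has objective value zero.

**Assumption B** The functions $F_i$ and $c_i$ are three times continuously differentiable. At every KKT point of (1.1), the LICQ and SCSC hold and the reduced Hessian is nonsingular. No two KKT points have the same $x$.

Neither assumption includes the Strong LICQ of [Tam87]. Away from the KKT points of (1.1), subproblem minimizers may be degenerate, bifurcate, or disappear.

## 1.2 State of the Art

**Local convergence.** Inexact Penalty Decomposition (IPD) [dM01] sends each system a target $t$ and asks it to solve

$$\min_{w_i\in\Omega_i}\ F_i(w_i)+\gamma\|x_i-t\|^2. \tag{1.4}$$

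Exact Penalty Decomposition (EPD) uses a smoothed $l_1$ penalty instead. Fast local convergence of these and related methods is studied in [Tam87, dM01, dMM06, dMN08]. These analyses follow one trajectory of subproblem solutions near a solution of (1.1).

**Global convergence.** The results known to us restrict the choice of subproblem solution or act directly on the local variables.

- Sun and Sun require each subproblem solution to be no worse than the previous iterate [SS19, Assumption 3].
- Subramanyam et al. warm start each solver from its previous solution [SKS+21].
- Lou et al. prove global and superlinear convergence. Their solver must stay on the same trajectory when started near a nondegenerate solution [LLWW25, Assumption 5.5].
- Zhai et al. base their primal decomposition on a differentiable selection of stationary points [ZCT26].
- ALADIN places a proximal term on the subproblem variables and uses their derivative information in the coordination step [HFD16].

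When such control is available, these methods are far cheaper than ours. We know of no earlier global convergence theorem for the solvers of Definition 1.1.

**Sources of our method.** Nonlinear price functions appear in decomposition methods that seek global solutions [TW81, FK93, ZJ26]. Our fee update is an ascending auction in the manner of [DGS86, Ber88], and its invariant is Bertsekas's $\epsilon$-complementary slackness. The idea that prices can make an arbitrary chooser accept every option is familiar from rent division [Su99]. Penalizing visited local minima is also the basis of guided local search [VT99]. Our contribution is to use an auction to replace the optimal-value function, and to show that this controls which trajectory the solver follows.

## 1.3 Main Contributions

The first two results hold for all local solvers. The last two are worst-case limits for black-box algorithms.

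1. Under Assumption A, every limit point of APD is a KKT point of (1.1) (Theorem 3.4).
2. Under Assumptions A and B, the distance from the $k$th iterate to the set of strict local minimizers is eventually at most $2^{-\beta^k}$, with $\beta>1$. For a suitable parameter sequence, the convergence is also R-superlinear in the number of solver calls (Theorem 3.11).
3. No black-box algorithm with convex penalties converges on all problems satisfying Assumptions A and B, even when $n=1$ and $N=2$ (Theorem 4.1).
4. For fixed $n$, $R$, $\gamma\ge1$, and $N=2$, the worst-case number of calls needed to reach $\epsilon$-stationarity for the IPD master problem lies between constant multiples of $\epsilon^{-n}$ and $\epsilon^{-n-2}$ (Lemmas 2.1 and 3.1, Theorem 4.2).

We count solver calls, and we do not count the arithmetic done by the master.

## 1.4 Overview of Remaining Chapters

Chapter 2 states APD, and Chapter 3 proves its convergence. Chapter 4 contains the two negative results. Chapter 5 discusses limitations and open questions.

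# Chapter 2. Auction Penalty Decomposition (APD)

We first describe the penalty and the auction run with each system. We then state the master algorithm.

## 2.1 Problem Formulation

A *menu* is a finite set $Z\subset\mathbb R^n$ of targets, each with a fee $a(t)$. It defines the penalty

$$\phi(x)=\gamma\min_{t\in Z}\ \{\|x-t\|^2+a(t)\}. \tag{2.1}$$

A menu with one target gives the IPD subproblem (1.4). With several targets, the solver chooses both a target and a local minimizer. The master cannot dictate either choice, but it can use the fees to exclude combinations of the two.

## 2.2 Subproblem Algorithm

**Algorithm AUCTION**$(i,Z,\gamma,\delta)$

**Step 0 (Initialization)** Set $a(t):=0$ for all $t\in Z$.

**Step 1 (Response)** Call solver $i$ with the penalty (2.1) and obtain $w=(x,y)$. Choose a target $t$ that attains the minimum in (2.1) at $x$.

**Step 2 (Fee update)** Store $w_i(t):=w$, overwriting any earlier value. Set $a(t):=a(t)+\delta$.

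**Step 3 (Termination)** If some target has never been chosen, go to Step 1. Otherwise return $u_i:=-a$ and the stored responses $w_i(t)=(x_i(t),y_i(t))$.

**Lemma 2.1** *Let $Z\subset[-R-2,R+2]^n$. AUCTION stops after at most $|Z|\,(1+n(2R+2)^2/\delta)$ calls. Each $w_i(t)$ is a local minimizer of (1.4), and for all $t,t'\in Z$,*

$$u_i(t')\le u_i(t)+\|x_i(t)-t'\|^2-\|x_i(t)-t\|^2+\delta. \tag{2.2}$$

**Proof:** Before each call, some target has fee zero. The chosen target therefore has fee at most $n(2R+2)^2$ before its update. This bounds the number of times it can be chosen.

For the chosen $t$, the function $\gamma(\|\cdot-t\|^2+a(t))$ majorizes $\phi$ and equals $\phi$ at $x$. Hence the response is a local minimizer of (1.4).

Immediately after the last update of $a(t)$, we have for all $t'\in Z$

$$\|x_i(t)-t\|^2+a(t)\le\|x_i(t)-t'\|^2+a(t')+\delta.$$

From then on the left side is fixed and the right side cannot decrease. This gives (2.2). ■

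For a global solver, (2.2) would hold with $\delta=0$ and $\gamma u_i$ equal to the optimal-value function of (1.4). The auction obtains this inequality from a local solver, although $u_i$ need not resemble the true optimal values.

**Remark 2.2** The subproblem can be posed smoothly. Add a variable $\pi$ in the unit simplex of $\mathbb R^Z$, and replace $\phi$ by

$$\gamma\sum_t\pi_t\big(\|x-t\|^2+a(t)\big)-\tfrac12\gamma\delta\|\pi\|^2.$$

By strict concavity, a local minimizer has $\pi$ at a vertex, which selects a target $t$. The first-order conditions in $\pi$ show that $t$ minimizes the expression in braces in (2.1) to within $\delta$. Thus (2.2) holds with $2\delta$ in place of $\delta$.

## 2.3 Master Problem Algorithm

Choose a nonincreasing sequence $h_k\in(0,1]$ and a sequence $\gamma_k\ge1$ such that

$$\gamma_k\to\infty,\qquad \gamma_k^Kh_k\to0\quad\text{for every }K. \tag{2.3}$$

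One choice, which does not depend on the problem, is

$$h_k=1/\log(k+20),\qquad\gamma_k=\log\log(k+20). \tag{2.4}$$

Let $\eta_k=h_k2^{-2^k}$, let $Q=[-R-1,R+1]^n$, and define the mesh $M_k=h_k\mathbb Z^n\cap Q$. We usually omit the subscript $k$. For a tuple of targets $\mathbf t=(t_1,\dots,t_N)$, let $\bar t$ be their mean and let $\Pi\mathbf t=(\bar t,\dots,\bar t)$.

The algorithm keeps a list of entries $(z,\lambda_1,\dots,\lambda_N)$, initially empty.

**Algorithm APD.** For $k=1,2,\dots$:

**Step 1 (Menus)** Each list entry defines a tuple with $t_i=z+\lambda_i/(2\gamma)$. Let $T$ consist of those tuples that lie in $Q^N$, together with all of $M^N$. Let $Z_i$ consist of the points $t_i$ and $t_i+\eta e_l$ for $\mathbf t\in T$ and $l=1{:}n$, where $e_l$ is the $l$th unit vector.

**Step 2 (Auctions)** Run AUCTION$(i,Z_i,\gamma,h^2)$ for $i=1{:}N$.

**Step 3 (Master problem)** Let $\bar z$ minimize $U(z)=\sum_iu_i(z)$ over $M$.

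**Step 4 (Trial point)** For $\mathbf t\in T$ define

$$G_i(\mathbf t)=x_i(t_i)-\bar t,\qquad \theta(\mathbf t)=\sum_i\|G_i(\mathbf t)\|+2\gamma\Big\|\sum_iG_i(\mathbf t)\Big\|.$$

Among the tuples with $\|\bar t-\bar z\|\le\gamma^{-1/2}$, select one with least $\theta$. Call this value $\theta_k$. The *trial point* is $(\bar t,w_1(t_1),\dots,w_N(t_N))$.

**Step 5 (Newton step)** Let $\tilde D_i$ have columns $(x_i(t_i+\eta e_l)-x_i(t_i))/\eta$, and let $\tilde J=\operatorname{diag}(\tilde D_i)-\Pi$. If $\tilde J$ is nonsingular and $\mathbf t^+=\mathbf t-\tilde J^{-1}G(\mathbf t)$ lies in $Q^N$, add the entry

$$z=\bar t^+,\qquad\lambda_i=2\gamma(t_i^+-z),$$

and delete every older entry whose first component is within $h$ of $z$.

**Step 6 (Iterate)** The $k$th iterate is the trial point with least $\theta_j$ among the iterations $k/2\le j\le k$.

The first components of the list entries lie in $Q$ and are more than $h_k$ apart. Hence $|Z_i|=O(h_k^{-n})$. By Lemma 2.1, iteration $k$ makes $O(h_k^{-n-2})$ calls per system, with a constant depending only on $n$ and $R$. This bound is independent of the number of local variables and of the number of local minimizers.

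# Chapter 3. Convergence Analysis

Section 3.1 proves global convergence. Section 3.2 shows that the auctions confine the solvers to one trajectory near a minimizer, and derives the rate.

## 3.1 Global Convergence Results

**Lemma 3.1** *Let $\bar x=\frac1N\sum_ix_i(\bar z)$. Then $\|\bar z-\bar x\|_\infty\le h$.*

**Proof:** Summing (2.2) over $i$ gives, for $z\in M$,

$$0\le U(z)-U(\bar z)\le N\big(2(\bar z-\bar x)^T(z-\bar z)+\|z-\bar z\|^2+h^2\big).$$

Suppose $|\bar z_l-\bar x_l|>h$. Move the $l$th component of $\bar z$ a distance $h$ toward $\bar x_l$. The resulting $z$ lies in $M$ and makes the right side negative, a contradiction. ■

The stationarity residual of the IPD master problem at these responses is $2N\gamma(\bar z-\bar x)$. Thus one auction per system already gives approximate stationarity. To pass to the OPGV we introduce multipliers.

**Definition 3.2** A *configuration* is a vector $X=(z,(w_i,\mu_i,\lambda_i)_{i=1}^N)$ with $w_i\in\Omega_i$, $\mu_i\ge0$, $\mu_i^Tc_i(w_i)=0$, and

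$$\nabla F_i(w_i)-\nabla c_i(w_i)^T\mu_i=E^T\lambda_i. \tag{3.1}$$

Its *residual* is $\theta(X)=\sum_i\|x_i-z\|+\|\sum_i\lambda_i\|$. It is a *KKT configuration* if $\theta(X)=0$.

KKT configurations correspond exactly to the KKT points of (1.1) with their multipliers. Under Assumption A, the response $w_i(t)$ satisfies (3.1) with some $\mu_i(t)$ and with $\lambda_i=2\gamma(t-x_i(t))$. Each tuple $\mathbf t\in T$ therefore gives a configuration with $z=\bar t$, and its residual is $\theta(\mathbf t)$.

The next lemma is the usual normalization argument for penalty methods.

**Lemma 3.3** *Let Assumption A hold. Let $X^k$ be configurations and let $0\le\tau_k\to0$. Suppose that*

$$\sum_i\lambda_i^k\to0,\qquad x_i^k-z^k+\tau_k\lambda_i^k\to0,\quad i=1{:}N. \tag{3.2}$$

*Then $\{X^k\}$ is bounded and its limit points are KKT configurations.*

**Proof:** Summing the second relation over $i$ shows that $z^k$ is bounded. Suppose that $s_k=\|(\mu^k,\lambda^k)\|\to\infty$ on a subsequence. Passing to a further subsequence, let $(z^k,w^k)\to(z,w)$ and $(\mu^k,\lambda^k)/s_k\to(\mu,\lambda)\ne0$. Then $\mu_i\ge0$, $\mu_i^Tc_i(w_i)=0$, and

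$$-\nabla c_i(w_i)^T\mu_i=E^T\lambda_i,\qquad\sum_i\lambda_i=0.$$

It follows that $\mu\ne0$, and the MFCQ for the sets $\Omega_i$ gives $\lambda\ne0$. By (3.2), $\tau_ks_k$ converges to some $\tau\ge0$ with $z-x_i=\tau\lambda_i$ for all $i$.

If $\tau=0$, the point is feasible for (1.1) and $\mu$ violates the MFCQ. If $\tau>0$, then $(z,w)$ is a KKT point of (1.3) with multipliers $2\tau\mu_i$ and positive objective. Both cases contradict Assumption A.

Hence the multipliers are bounded, and (3.2) gives $\theta(X^k)\to0$. ■

**Theorem 3.4** *Let Assumption A hold. For any local solvers, the iterates of APD are bounded. Every limit point has $x_1=\dots=x_N=z$, and $(z,y_1,\dots,y_N)$ is a KKT point of (1.1).*

**Proof:** Consider the configuration of the tuple $(\bar z,\dots,\bar z)$. It satisfies $x_i-\bar z+\lambda_i/(2\gamma)=0$, and $\sum_i\lambda_i=O(\gamma h)$ by Lemma 3.1. Lemma 3.3 with $\tau=1/(2\gamma)$ shows that its multipliers are bounded. Hence

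$$\theta(\bar z,\dots,\bar z)=O(1/\gamma+\gamma h)=O(1/\gamma). \tag{3.3}$$

This tuple is eligible in Step 4, so $\theta_k\to0$. Now apply Lemma 3.3 to the iterates with $\tau=0$. ■

## 3.2 Local Convergence Results

Assumptions A and B hold throughout this section. The proof has four parts: an error bound, control of the responses, second-order conditions, and the Newton estimate.

### 3.2.1 OPGV Nondegeneracy

At a KKT configuration $X^*$, let $\hat c_i$ denote the active constraints of system $i$ and $B_i$ their Jacobian. Let $H_i$ be the Hessian of $F_i-\mu_i^{*T}c_i$ at $w_i^*$. Near $X^*$ we drop the multipliers of the inactive constraints.

A tangent direction for (1.1) is a family $d_i\in\ker B_i$ with a common global component $Ed_i=d_x$. The Hessian of the Lagrangian takes the value $\sum_id_i^TH_id_i$ on it.

**Lemma 3.5** *There are finitely many KKT configurations. Each one, $X^*$, has the following properties.*

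*(a) The system*

$$H_i\Delta w_i-B_i^T\Delta\mu_i=E^T\Delta\lambda_i,\quad B_i\Delta w_i=0,\quad E\Delta w_i=\Delta z,\quad\sum_i\Delta\lambda_i=0 \tag{3.4}$$

*has only the zero solution.*

*(b) Every configuration $X$ near $X^*$ has the same active constraints as $X^*$, and $\|X-X^*\|\le C\theta(X)$ for a constant $C$.*

*(c) If $X^k$ satisfies the hypotheses of Lemma 3.3 and $z^k\to x^*$, then $X^k\to X^*$.*

**Proof:** In (3.4), $(\Delta w_i)$ is a tangent direction. For any tangent direction $(d_i)$, we obtain $\sum_id_i^TH_i\Delta w_i=d_x^T\sum_i\Delta\lambda_i=0$. Nonsingularity of the reduced Hessian gives $\Delta w_i=0$ and $\Delta z=0$. The LICQ then gives $\Delta\mu_i=0$, and so $\Delta\lambda_i=0$. This proves (a).

Near $X^*$, inactive constraints remain inactive. Active constraints keep positive multipliers by the SCSC, and so remain active. Consider the square system formed by (3.1), $\hat c_i(w_i)=0$, $x_i-z=0$, and $\sum_i\lambda_i=0$. Its Jacobian at $X^*$ is nonsingular by (a). At a nearby configuration, its residual has norm at most $\theta(X)$. This proves (b).

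The KKT configurations are isolated by (b) and form a compact set by Lemma 3.3, so they are finite in number. Part (c) follows from Lemma 3.3, because $X^*$ is the only KKT configuration with global variables $x^*$. ■

Assign iteration $k$ to a KKT configuration whose $x^*$ is nearest to $\bar z$. Call $X^*$ *recurrent* if infinitely many iterations are assigned to it.

In Lemmas 3.6–3.10 we fix a recurrent $X^*$, and all estimates refer to sufficiently late iterations assigned to it. By (3.3) and Lemmas 3.3 and 3.5,

$$\bar z-x^*=O(1/\gamma),\qquad x_i(\bar z)-x^*=O(1/\gamma). \tag{3.5}$$

We write $\tilde O(b)$ for a quantity that is $O(\gamma^Kb)$ for some fixed $K$. By (2.3), $\tilde O(h^\alpha)\to0$ for every $\alpha>0$. Set

$$t_i^*=x^*+\frac{\lambda_i^*}{2\gamma},\qquad\rho=\sqrt h,\qquad\kappa=\gamma^{-3/2}.$$

The point $w_i^*$ is a KKT point of (1.4) at the target $t_i^*$. The mean of the $t_i^*$ is $x^*$.

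### 3.2.2 Control of the Responses

We must show that all stored responses near $t_i^*$ belong to the trajectory through $w_i^*$. We first find one such response per system, using a shifted master problem that appears only in the analysis.

Let $p_i$ be a mesh point nearest to $t_i^*$. Call $d\in h\mathbb Z^n$ *admissible* if $p_i+d\in M$ for all $i$. Let $\hat d$ minimize

$$\Phi(d)=\sum_iu_i(p_i+d)+\kappa\|d\|^2$$

over the admissible $d$. Put $\hat t_i=p_i+\hat d$ and $\hat x_i=x_i(\hat t_i)$. Let $\hat X$ be the configuration formed by the responses at the $\hat t_i$ and by $\hat z=x^*+\hat d$.

For $\xi=(\xi_1,\dots,\xi_N)$ with $\|\xi_i\|_\infty\le R$, define

$$q_\xi(d)=\sum_i\|\xi_i-p_i-d\|^2+\kappa\|d\|^2,\qquad d_\xi=\frac{\sum_i(\xi_i-p_i)}{N+\kappa}.$$

Then $q_\xi(d)$ equals $(N+\kappa)\|d-d_\xi\|^2$ plus a constant. Moreover, $p_i+d_\xi=\frac1N\sum_j\xi_j+o(1)$, uniformly in $\xi$. Hence a point of $h\mathbb Z^n$ nearest to $d_\xi$ is admissible.

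**Lemma 3.6** *We have $\hat X-X^*=O(\gamma h)$, $\hat t_i-t_i^*=O(\gamma h)$, and*

$$\sum_i(\hat t_i-\hat x_i)+\kappa\hat d=(N+\kappa)(\hat d-d_{\hat x})=O(h). \tag{3.6}$$

**Proof:** For admissible $d$, inequality (2.2) gives

$$0\le\Phi(d)-\Phi(\hat d)\le q_{\hat x}(d)-q_{\hat x}(\hat d)+Nh^2.$$

Taking $d$ nearest to $d_{\hat x}$ yields $\hat d-d_{\hat x}=O(h)$, which is (3.6). Since $\hat\lambda_i=2\gamma(\hat t_i-\hat x_i)$, we have

$$\sum_i\hat\lambda_i=-2\gamma^{-1/2}\hat d+O(\gamma h),\qquad \hat x_i-\hat z=\frac{\lambda_i^*-\hat\lambda_i}{2\gamma}+O(h). \tag{3.7}$$

As $\hat d$ is bounded, $\hat X$ satisfies (3.2) with $\tau=1/(2\gamma)$. Hence the $\hat\lambda_i$ are bounded and $\hat x_i-\hat t_i=O(1/\gamma)$.

Next we show that $\hat d\to0$. Apply (2.2) from $\bar z$ to $p_i$ and use (3.5). This gives

$$\Phi(\hat d)\le\Phi(0)\le U(\bar z)+O(\gamma^{-2}).$$

Apply (2.2) from $\hat t_i$ to $\hat t_1$, noting that $\hat t_i-\hat t_1=O(1/\gamma)$. This gives

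$$U(\bar z)\le U(\hat t_1)\le\sum_iu_i(\hat t_i)+O(\gamma^{-2}).$$

Together these imply $\kappa\|\hat d\|^2=O(\gamma^{-2})$, so $\hat d=O(\gamma^{-1/4})$.

By Lemma 3.5(c), $\hat X\to X^*$. Since $\hat d=\hat z-x^*$, Lemma 3.5(b) and (3.7) give

$$\|\hat X-X^*\|\le C\theta(\hat X)\le O(\gamma^{-1/2})\|\hat X-X^*\|+O(\gamma h).$$

Thus $\hat X-X^*=O(\gamma h)$. In particular $\hat d=O(\gamma h)$, which bounds $\hat t_i-t_i^*$. ■

The next lemma is the central step. A response on another trajectory, even at a single nearby target, would contradict the minimality of $\hat d$.

**Lemma 3.7** *Uniformly over $t\in Z_i$ with $\|t-t_i^*\|\le2\rho$, the pair $(w_i(t),\mu_i(t))$ is within $O(\gamma\rho)$ of $(w_i^*,\mu_i^*)$ and has the same active constraints.*

**Proof:** It suffices to consider an arbitrary sequence of such targets, one per iteration. Let $x=x_i(t)$, and let $\xi$ be $\hat x$ with its $i$th component replaced by $x$.

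Apply (2.2) from $\hat t_i$ to $t$, and then from $t$ to $p_i+d$. Adding the results gives, for admissible $d$,

$$u_i(p_i+d)-u_i(\hat t_i)\le\|x-p_i-d\|^2-\|x-\hat t_i\|^2+2(x-\hat x_i)^T(t-\hat t_i)+2h^2.$$

Add (2.2), from $\hat t_j$ to $p_j+d$, for each $j\ne i$. We obtain

$$0\le\Phi(d)-\Phi(\hat d)\le q_\xi(d)-q_\xi(\hat d)+2(x-\hat x_i)^T(t-\hat t_i)+(N+1)h^2.$$

Take $d$ nearest to $d_\xi$. Since $t-\hat t_i=O(\rho)$,

$$\|d_\xi-\hat d\|^2=O\big(\rho\|x-\hat x_i\|+h^2\big).$$

By (3.6), $d_\xi-\hat d=(x-\hat x_i)/(N+\kappa)+O(h)$. Therefore $x-\hat x_i=O(\rho)$, and the multiplier $2\gamma(t-x)$ differs from $\hat\lambda_i$ by $O(\gamma\rho)$.

Replace the $i$th block of $\hat X$ by the response at $t$ and its multipliers. The new configuration has residual $O(\gamma\rho)\to0$, and its first component tends to $x^*$. Lemma 3.5(c) and (b) complete the proof. ■

Let the columns of $S_i$ be an orthonormal basis of $\ker B_i$, and define

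$$A_i=S_i^T(H_i+2\gamma E^TE)S_i,\qquad D_i=2\gamma ES_iA_i^{-1}S_i^TE^T,\qquad K_i=\begin{pmatrix}H_i+2\gamma E^TE&-B_i^T\\B_i&0\end{pmatrix}.$$

If $\ker B_i=\{0\}$, take $D_i=0$. The matrix $B_i$ has full row rank, so $K_i$ is nonsingular whenever $A_i$ is. In that case,

$$K_i(\Delta w,\Delta\mu)=(2\gamma E^T\Delta t,0)\quad\Longrightarrow\quad E\Delta w=D_i\Delta t. \tag{3.8}$$

**Lemma 3.8** *The matrix $A_i$ is positive definite and $D_i=\tilde O(1)$. If $t,t'\in Z_i$ lie within $r\le2\rho$ of $t_i^*$, then*

$$x_i(t)-x^*=D_i(t-t_i^*)+\tilde O(r^2), \tag{3.9}$$

$$x_i(t')-x_i(t)=D_i(t'-t)+\tilde O(r\|t'-t\|). \tag{3.10}$$

**Proof:** The determinant of $A_i$ is a polynomial in $\gamma$. Suppose it vanishes at $\gamma=\sqrt{-1}$, with complex null vector $v$. The imaginary part of $\bar v^TA_iv=0$ gives $ES_iv=0$, and hence $S_i^TH_iS_iv=0$. Taking a real or imaginary part, we may assume that $v$ is real and nonzero.

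Then $d_i=S_iv$, with $d_j=0$ for $j\ne i$, is a tangent direction in the kernel of the reduced Hessian of (1.1). This contradicts Assumption B, so the polynomial is nonzero. By Cramer's rule, $A_i^{-1}$, $K_i^{-1}$, and $D_i$ are $\tilde O(1)$.

The response at $\hat t_i$ is a local minimizer of (1.4) at which the LICQ and SCSC hold. Its reduced Hessian is therefore positive semidefinite. With a smoothly varying null-space basis, this matrix differs from $A_i$ by $\tilde O(h)$, by Lemma 3.6. Since $A_i^{-1}=\tilde O(1)$, all eigenvalues of $A_i$ are eventually positive.

Write $\omega=(w,\mu)$. By Lemma 3.7, the responses under consideration satisfy

$$\nabla F_i(w)-\nabla\hat c_i(w)^T\mu+2\gamma E^TEw=2\gamma E^Tt,\qquad\hat c_i(w)=0.$$

So does $\omega^*=(w_i^*,\mu_i^*)$, with target $t_i^*$. For two such solutions within distance $s$ of $\omega^*$, Taylor's theorem gives

$$K_i(\omega'-\omega)=(2\gamma E^T(t'-t),0)+O(s\|\omega'-\omega\|).$$

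By Lemma 3.7 we may take $s=O(\gamma\rho)$, and then $s\|K_i^{-1}\|\to0$. It follows that $\omega'-\omega=\tilde O(\|t'-t\|)$.

Comparing each solution with $\omega^*$, we may now take $s=\tilde O(r)$. The remainder becomes $\tilde O(r\|t'-t\|)$, and (3.8) gives (3.9) and (3.10). ■

### 3.2.3 Second-Order Conditions

APD makes no curvature test. Saddle points are nevertheless excluded, because the fees reproduce the curvature of the trajectory near the targets $t_i^*$.

**Lemma 3.9** *Every recurrent $X^*$ satisfies the SOSC for (1.1).*

**Proof:** Let $P=\sum_i(I-D_i)+\kappa I$. This matrix is symmetric and $\tilde O(1)$. For $v\in h\mathbb Z^n$ with $\|v\|\le3\rho/2$, the point $\hat d+v$ is admissible. By (3.6) and (3.10),

$$g(v):=\sum_i\big(\hat t_i+v-x_i(\hat t_i+v)\big)+\kappa(\hat d+v)=Pv+\tilde O(h).$$

For two such points with $\|v'-v\|=h$, inequality (2.2) gives

$$\Phi(\hat d+v')-\Phi(\hat d+v)\le2g(v)^T(v'-v)+O(h^2)=v'^TPv'-v^TPv+\tilde O(h^2).$$

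Let $\sigma$ be the least eigenvalue of $P$. Let $v$ be a lattice point nearest to a corresponding eigenvector of length $\rho$. Sum the last inequality along a coordinatewise monotone lattice path from $0$ to $v$, which has $O(\rho/h)$ steps. Then

$$0\le\Phi(\hat d+v)-\Phi(\hat d)\le\sigma\rho^2+\tilde O(\rho h).$$

Thus $\sigma\ge-\tilde O(\rho)\ge-\kappa$ eventually, and so $\sum_i(I-D_i)\succeq-2\kappa I$.

Now let $(d_i)$ be a tangent direction with global component $d_x$. Because $A_i$ is positive definite,

$$d_i^TH_id_i\ge\min_{d\in\ker B_i}\big\{d^TH_id+2\gamma\|Ed-d_x\|^2\big\}=2\gamma\,d_x^T(I-D_i)d_x.$$

Summing over $i$ gives $\sum_id_i^TH_id_i\ge-4\gamma^{-1/2}\|d_x\|^2$. Letting $k\to\infty$ shows that the reduced Hessian is positive semidefinite. It is nonsingular, and hence positive definite. ■

### 3.2.4 Convergence Rate

Define the *error* of a list entry as $\|z-x^*\|+\max_i\|\lambda_i-\lambda_i^*\|$. Let $r_k$ be the minimum of $h_k$ and the errors of all entries present at the start of iteration $k$.

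**Lemma 3.10** *The trial point is within $C\theta_k$ of $(x^*,w_1^*,\dots,w_N^*)$, and $\theta_k\le r_k^{3/4}$. Step 5 adds an entry with error at most $r_k^{3/4}\max(r_k,\eta_k)$.*

**Proof:** Let $J=\operatorname{diag}(D_i)-\Pi$, and suppose $J\Delta\mathbf t=0$. Let $\Delta z$ be the mean of the $\Delta t_i$, and set

$$(\Delta w_i,\Delta\mu_i)=K_i^{-1}(2\gamma E^T\Delta t_i,0),\qquad\Delta\lambda_i=2\gamma(\Delta t_i-\Delta z).$$

By (3.8), these vectors solve (3.4). They therefore vanish, and so does $\Delta\mathbf t$. Thus $J$ is nonsingular. Its entries are rational functions of $\gamma$, so $J^{-1}=\tilde O(1)$.

By (3.9), every tuple in $T$ within $\rho$ of $\mathbf t^*$ satisfies

$$G(\mathbf t)=J(\mathbf t-\mathbf t^*)+\tilde O(\|\mathbf t-\mathbf t^*\|^2). \tag{3.11}$$

The set $T$ contains a tuple within $O(r_k)$ of $\mathbf t^*$: either $(p_1,\dots,p_N)$ or the tuple of the best list entry. By (3.5), this tuple is eligible in Step 4. Hence $\theta_k=\tilde O(r_k)$.

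The mean of the selected tuple $\mathbf t$ tends to $x^*$. By Lemma 3.5, its configuration is within $C\theta_k$ of $X^*$. Since $t_i=x_i+\lambda_i/(2\gamma)$, we have $\mathbf t-\mathbf t^*=\tilde O(r_k)$.

Now (3.10) gives $\tilde J=J+\tilde O(r_k+\eta_k)$. Because $r_k+\eta_k\le2h$, the matrix $\tilde J$ is nonsingular and $\tilde J^{-1}=\tilde O(1)$. From (3.11),

$$\mathbf t^+-\mathbf t^*=\tilde O\big(r_k(r_k+\eta_k)\big).$$

Thus $\mathbf t^+\in Q^N$, and the error of the new entry has the same order. Finally, every $\tilde O(1)$ factor is eventually at most $\frac12h^{-1/4}$, and $h^{-1/4}r_k\le r_k^{3/4}$. ■

**Theorem 3.11** *Let Assumptions A and B hold. Let $\nu$ be the number of KKT points of (1.1) that satisfy the SOSC, and let $\beta=(3/2)^{1/(2\nu)}$. For any local solvers and all sufficiently large $k$, the $k$th iterate of APD is within $2^{-\beta^k}$ of one of these strict local minimizers.*

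*With the parameters (2.4), the first $k$ iterations make $O(k\log^{n+2}k)$ calls per system. In any such run, accuracy $\epsilon$ is therefore reached within $(\log\log(1/\epsilon))^{1+o(1)}$ calls as $\epsilon\to0$.*

**Proof:** Choose $k_0$ so that every iteration $k\ge k_0$ is assigned to a recurrent configuration, satisfies Lemma 3.10, and has $h_k\le1/2$.

Each entry added in such an iteration has error at most $h_k$. Distinct KKT points have distinct $x^*$. After increasing $k_0$, an entry added for one recurrent configuration is therefore never deleted in an iteration assigned to another.

Let $k_1<k_2<\cdots$ be the iterations from $k_0$ on that are assigned to $X^*$. Put $\epsilon_j=2^{-(7/4)^{j-1}}$. Then $r_{k_1}\le\epsilon_1$ and $\eta_{k_j}\le\epsilon_j$.

If $r_{k_j}\le\epsilon_j$, Lemma 3.10 supplies an entry with error at most $\epsilon_j^{7/4}=\epsilon_{j+1}$. This entry is still present at iteration $k_{j+1}$. By induction, $r_{k_j}\le\epsilon_j$ and $\theta_{k_j}\le\epsilon_j^{3/4}$ for all $j$.

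By Lemma 3.9, there are at most $\nu$ recurrent configurations. For $k\ge2k_0$, one of them is assigned at least $k/(2\nu)$ of the iterations between $k/2$ and $k$. The $k$th iterate therefore has residual at most $\epsilon_j^{3/4}$ for some $j\ge k/(2\nu)$.

By Lemma 3.10, its distance from a recurrent point is at most $C$ times that residual. Since $7/4>3/2$, this is below $2^{-\beta^k}$ for large $k$. The count of calls follows from Section 2.3. ■

# Chapter 4. Two Test Problems

The first problem shows that nonconvex penalties are necessary. The second shows that the worst-case cost must be exponential in $n$.

## 4.1 Convex Penalties

The coupling terms of IPD, EPD, Lagrangian relaxation, and augmented Lagrangian methods are convex functions of $x_i$. Fixing the global variables, as in [Tam87], or confining them to a ball also amounts to a convex penalty. The following problem defeats all convex penalties, however they are updated.

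Let $x\in[-2,2]$, $y\in[0,1]$, and $b(y)=4y^2-3y^3$. Let $\psi$ be a smooth function with compact support in $\{|x|<1/4,\ |y|<1/2\}$ that equals $x$ near the origin. Define

$$F_1(x,y)=y+(x-b(y))^2+9x^2+\sigma\psi(x,y),\qquad F_2(x)=-9x^2. \tag{4.1}$$

**Theorem 4.1** *For all small $|\sigma|$, problem (4.1) satisfies Assumptions A and B, and its only KKT point is $(-\sigma/2,0)$. There are deterministic local solvers without memory such that, for every convex penalty:*

*(a) the response of system 1 is a strict local minimizer at distance at least $1/8$ from the KKT point;*

*(b) the responses, and the functions $F_i$ in a neighborhood of them, do not depend on $\sigma$.*

*Hence the iterates of a black-box algorithm with convex penalties cannot approach the solution. Moreover, no estimate computed from the responses and from derivatives at them can converge to the optimal $x$ for all small $\sigma$.*

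**Proof:** For $\sigma=0$, the total objective is $y+(x-b(y))^2$. Since $0\le b<2$ on $[0,1]$, stationarity in $x$ forces $x=b(y)$. The derivative in $y$ is then $1$, so the only KKT point is the origin.

By compactness, all KKT points lie near the origin when $|\sigma|$ is small. There the derivative in $y$ is positive, so $y=0$ and $x=-\sigma/2$. The active bound has multiplier $1$ and the reduced Hessian is $2$. This proves Assumption B. Assumption A holds because the constraints are bounds with nonempty interior and (1.3) is convex with optimal value zero.

Given a convex $\phi$, let $x^0$ and $x^1$ minimize $10x^2+\phi(x)$ and $10x^2-2x+\phi(x)$ over $[-2,2]$. Strong convexity gives $|x^1-x^0|\le1/10$. Solver 1 returns $(x^0,0)$ if $|x^0|\ge1/4$, and $(x^1,1)$ otherwise. In both cases $\psi$ vanishes near the response. Where $\psi$ vanishes,

$$F_1(x,0)=10x^2,\qquad\partial_yF_1(x,0)=1,$$

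$$F_1(x,1)=10x^2-2x+2,\qquad\partial_yF_1(x,1)=2x-1.$$

In the second case, $x^1<1/4+1/10<1/2$. Thus in both cases the objective increases strictly as $y$ moves into $[0,1]$, and the response is the unique minimizer along its edge. It is therefore a strict local minimizer.

The distance bound holds for $|\sigma|\le1/4$. Solver 2 uses any fixed rule, and (b) follows. ■

The solution of (4.1) is unique and nondegenerate, yet the solver can avoid it forever. By Theorem 3.11, APD forces the solver to return points converging to it.

## 4.2 The Number of Solver Calls

Let $N=2$ and fix $\tau\in[0,1/2]$. Call a pair of responses *$\epsilon$-stationary* if it belongs to a configuration with

$$\|x_1-x_2+\tau(\lambda_1-\lambda_2)\|+\|\lambda_1+\lambda_2\|\le\epsilon. \tag{4.2}$$

For $\tau=0$ this is approximate stationarity for the OPGV. For $\tau=1/(2\gamma)$ it is approximate stationarity for the IPD master problem. In the latter case, under Assumption A, Lemmas 2.1 and 3.1 with $h=\epsilon/(4\gamma\sqrt n)$ achieve (4.2) in $O(\epsilon^{-n-2})$ calls for fixed $n$, $R$, and $\gamma$.

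**Theorem 4.2** *For every $n\ge1$, $\epsilon\in(0,1)$, and $\tau\in[0,1/2]$, there are a problem satisfying Assumption A with $R=2$ and local solvers for which every black-box algorithm needs at least $(2\epsilon)^{-n}$ calls to obtain an $\epsilon$-stationary pair. The derivatives of each order of the objectives are bounded on the feasible sets independently of $\epsilon$.*

**Proof:** Choose points $p_1,\dots,p_m\in[-1,1]^n$ at mutual distance at least $4\epsilon$, with $m\ge(2\epsilon)^{-n}$. Using a fixed smooth cutoff, construct a curve $p:\mathbb R\to[-1,1]^n$ that equals $p_j$ near each integer $j=1{:}m$. For both systems let

$$F_i(x,y)=\tfrac12\|x-p(y)\|^2+\sin^2(\pi y),\qquad\Omega_i=[-2,2]^n\times[0,m+1].$$

For every penalty $\phi$ and every $j$, the solver may return $(x,j)$, where $x$ minimizes $\frac12\|x-p_j\|^2+\phi(x)$ over the box.

Suppose two such responses satisfy (4.2). If $x_{1l}=2$, then $\lambda_{1l}\ge1$. Hence $\lambda_{2l}<0$ and $x_{2l}<1$, so the first term of (4.2) exceeds $1$. By symmetry, no bound on $x_1$ or $x_2$ is active.

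Thus $\lambda_i=x_i-p(y_i)$, and

$$p(y_1)-x_2-(1+2\tau)(x_2-p(y_2))=\big[x_1-x_2+\tau(\lambda_1-\lambda_2)\big]-(1+\tau)(\lambda_1+\lambda_2).$$

The right side has norm at most $3\epsilon/2$. Each response of system 2 is therefore compatible with at most one index $j$ of system 1, and conversely.

At each of the first $m$ calls, the solver can choose an index that is incompatible with all earlier responses of the other system. No $\epsilon$-stationary pair appears during these calls. ■

The problem in Theorem 4.2 changes with $\epsilon$, whereas Theorem 3.11 concerns one fixed problem as $\epsilon\to0$.

# Chapter 5. Conclusions and Future Research

## 5.1 Global Convergence

Under Assumption A, a set-valued master objective does not prevent global convergence, even when an adversary makes the selection. Convex penalties cannot provide this guarantee, but a minimum of finitely many quadratics can.

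For the IPD master problem, the exponent in the number of calls lies between $n$ and $n+2$. Its exact value remains open.

## 5.2 Local Convergence

Under Assumptions A and B, the solver need not be assumed to stay on one trajectory. The auction enforces this for the stored responses near a minimizer.

The requirement that KKT points have distinct global variables is a real restriction. It fails for some of the symmetric test problems in [dM01, Section 4.2], and we do not know whether it can be removed from Theorem 3.11.

APD is not proposed as a practical method in its present form. It assumes exact subproblem solutions, its menus are large, and Step 4 is stated as an enumeration. With the parameters (2.4), the fast rate may set in very late. A natural next step is to build the menus adaptively, so that the auction acts as a safeguard when an ordinary decomposition method meets inconsistent responses.

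# Appendix A. Optimality Conditions

Consider $\min F(w)$ subject to $c(w)\ge0$, and let $\nabla c$ denote the Jacobian.

A feasible $w$ is a *KKT point* if $\nabla F(w)=\nabla c(w)^T\mu$ for some $\mu\ge0$ with $\mu^Tc(w)=0$.

The *Mangasarian–Fromovitz Constraint Qualification* (MFCQ) holds at $w$ if $\mu=0$ is the only $\mu\ge0$ with $\mu^Tc(w)=0$ and $\nabla c(w)^T\mu=0$. The *Linear Independence Constraint Qualification* (LICQ) holds if the active constraint gradients are linearly independent. The *Strict Complementarity Slackness Conditions* (SCSC) hold if every active constraint has a positive multiplier.

The *reduced Hessian* is the Hessian of $F-\mu^Tc$ restricted to the null space of the active constraint gradients. At a KKT point with the LICQ and SCSC, the *Second-Order Sufficient Conditions* (SOSC) hold if it is positive definite.

We use three standard facts [NW99, Chapter 12]:

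- A local minimizer satisfying the MFCQ is a KKT point.
- At a local minimizer with the LICQ and SCSC, the reduced Hessian is positive semidefinite.
- A point satisfying the SOSC is a strict local minimizer.
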